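# One Trial, Many Estimands: Universal Designs for Additive Spatial Spillover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial trial is usually designed around one estimand and a guess at the range of spillover. We determine how much precision must be lost when the design can use neither. The setting is a single-period trial in a square region with population density bounded above and below, bounded additive effects, and errors of bounded variance with unknown spatial correlation. Estimands combine the direct effect with a weighted sum of the spillover received from $R$ distance bins, each of width comparable to the spacing of the population. We propose dead leaves designs, in which discs of many sizes are scattered at random and each individual takes the allocation of the smallest disc covering it. For effects through distance bands, these designs form a complete class up to a constant: every design is matched in minimax mean squared error by one of them, simultaneously for all bands and all bounds on the decay of spillover. A single dead leaves design is within a factor $O(m\log R)$ of the best tailored design for every estimand whose weight has $m$ monotone pieces and every decay bound, which is used only in the analysis. The smallest possible factor has order $m\log(2R/m)$, provided $m\le R^{1/2}$ or the population has at least $R^3$ members. The lower bounds cover all designs and estimators, and hold even with a common isotropic kernel and Gaussian errors. The upper bounds allow a different spillover coefficient for every pair of individuals.

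## 1 Introduction

### 1.1 Background

Bed nets, mosquito releases and cash transfers all affect people who live near the recipients. A trial of such an intervention may be asked for the direct effect, the effect of universal roll-out, and the way in which spillover changes with distance. These questions pull the design in different directions. Large clusters capture far-reaching spillover, but confound an individual's own treatment with that of their neighbours. Individual randomisation separates the two, but leaves little variation in long-range exposure. The allocation can be made only once.

Watson et al. (2026) express these estimands as linear functionals of a spillover kernel. They show that cluster randomisation can leave the level of the kernel unidentified, and measure an estimand's dependence on that level by its *level leverage*. They also point to two obstacles to designing such trials. First, each estimand defines its own optimality criterion, so that no design is efficient for all of them. Second, the designer needs the kernel, or at least its effective range, which for a new technology may be the very thing the trial is meant to discover.

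In this article we find the joint cost of these two obstacles, up to constants. For the standard estimands under additive spillover it is logarithmic, and it is attained by a design that uses no information about the estimand, the kernel or the spatial correlation.

### 1.2 Efficient design under spillover

Existing optimality results for spatial trials tailor the design to a specified target. Leung (2022, 2025) chooses the number of clusters for the average treatment effect (ATE) of universal roll-out, and for related effects, from a bound on the decay of interference. Faridani and Niehaus (2026) obtain the optimal rate for the ATE over all designs and linear estimators, and show that linearity of the outcomes does not improve it. Their optimal cluster size depends on the decay exponent, as does the spacing in the design of Faridani and Leung (2026) for the effect of an isolated site. Wang et al. (2025) estimate effects at given distances under Bernoulli allocation. For networks, Kandiros et al. (2026) and Karwa and Airoldi (2026) study the minimax risk of a given estimand under a given interference structure.

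Two lines of work are closest to ours. Borusyak et al. (2026) optimise a design and an instrumental variable estimator against unknown error correlation, for linear exposures specified in advance. Our larger class of errors is their nuclear-norm class. In system identification, Rojas et al. (2007) show that band-limited $1/f$ noise is a robust input when a time constant is unknown. The idea of spreading a fixed spectral budget evenly over scales comes from that literature, and Hu (2026) uses related spectral arguments for switchback experiments. Here the kernel is nonparametric and may differ between individuals, the locations are irregular, and one binary allocation must compete with every tailored design over a whole class of estimands.

Our design takes its name and construction from the dead leaves model of Matheron (1968), whose scale-invariant form was studied for natural images by Lee et al. (2001). Randomising the clusters themselves was proposed for networks by Ugander and Yin (2023).

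### 1.3 Outline

The main argument is that every allocation has a fixed budget of information to divide among spatial scales. Precision for a distance band is governed by the share spent at the band's *width*, wherever the band lies. Dead leaves designs can realise any slowly varying division of the budget. They therefore match every other design for band estimands, up to a constant (Theorem 1), and they attain the smallest loss that a single design can guarantee across estimands, within the ranges stated in Theorem 2.

We proceed in four steps. We set up the model and estimands (§2), derive the budget (§3), construct the design and its estimators (§4), and combine the two (§5). Proofs are in the Supplementary Material that follows the references.

## 2 Estimands

### 2.1 Setup and potential outcomes

There are $N$ individuals at distinct locations $s_1,\dots,s_N\in[0,D]^2$, with $D\ge4$ and Euclidean distances $d_{it}=|s_i-s_t|$. Each is also a possible source of spillover.

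**Condition 1 (Geometry).** (a) Every closed unit square contains at most $M$ individuals. (b) Every point of $[0,D]^2$ is within distance $1/16$ of an individual.

Part (b) fixes the unit of length. We fix a largest distance of interest $R=2^K\le D/2$, with $K\ge1$ an integer, and a smooth radial probability density $\chi$ supported in the disc of radius $1/4$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $M$ and $\chi$. Condition 1 gives $D^2\le N\lesssim D^2$.

Distances are grouped into bins of unit width with smoothed edges,
$$\beta_j(|x|)=\big(\mathbf 1_{\{j\le|\cdot|<j+1\}}*\chi\big)(x),\qquad j=0,1,\dots$$
The $\beta_j$ are nonnegative and sum to one, and $\beta_j$ vanishes outside $(j-\frac14,j+\frac54)$.

For an allocation $\mathbf z\in\{0,1\}^N$, the potential outcomes are
$$Y_i(\mathbf z)=\alpha+\tau_iz_i+\sum_{t\ne i}\phi_{it}z_t+\varepsilon_i, \tag{1}$$
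with $\alpha$ unrestricted. A *decay bound* is any sequence $1\ge\delta_0\ge\delta_1\ge\dots\ge0$. We require
$$|\tau_i|\le1,\qquad \sum_{t\ne i}|\phi_{it}|\sum_{l\ge j}\beta_l(d_{it})\le\delta_j\quad\text{for all }i,j. \tag{2}$$
Thus $\delta_j$ limits the spillover arriving from bin $j$ and beyond. Compact support and polynomial or exponential decay are special cases. We use two nested models.

- The *additive model* allows any coefficients satisfying (2), and any random vector $\varepsilon$ with $\mathbb E\|\varepsilon\|^2\le N$. This includes fixed baseline outcomes.
- The *kernel model* further requires $\tau_i=\tau$ and $\phi_{it}=\phi(d_{it})$ for a smooth kernel $\phi$. The errors come from a centred, stationary, isotropic Gaussian field of unit variance, with a nugget permitted. This is the model of Watson et al. (2026), restricted by (2).

### 2.2 Estimands as linear functionals

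The mean spillover received from bin $j$ is
$$\vartheta_j=\frac1N\sum_i\sum_{t\ne i}\beta_j(d_{it})\phi_{it}.$$
For a weight $w=(w_0,\dots,w_{R-1})\in\mathbb R^R$ and $c\in\mathbb R$, the estimand is
$$\theta(w,c)=c\bar\tau+\sum_{j<R}w_j\vartheta_j,\qquad \bar\tau=\frac1N\sum_i\tau_i.$$
We write $\bar w=\sum_jw_j\beta_j$ for the weight as a function of distance. A *band* is an interval $A=[a,b)$ of integers with $0\le a\le b\le R$. A weight has *$m$ pieces* if $\{0,\dots,R-1\}$ can be split into at most $m$ intervals on each of which it is monotone. Table 1 shows that the usual estimands need at most three.

| Estimand | $c$ | $w$ | Pieces |
|---|---|---|---|
| Direct effect | 1 | $0$ | 1 |
| Indirect effect within distance $b$ | 0 | $\mathbf 1_{[0,b)}$ | 1 |
| Total effect within distance $b$ | 1 | $\mathbf 1_{[0,b)}$ | 1 |
| Binned dose–response | 0 | multiple of $\mathbf 1_{[a,b)}$ | 2 |
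| Contrast of two disjoint bands | 0 | combination of $\mathbf 1_A$ and $\mathbf 1_{A'}$ | 3 |

*Table 1. Standard estimands and the number of monotone pieces in their weights.*

The effect of universal roll-out is $\mathrm{ATE}=\bar\tau+\sum_{j\ge0}\vartheta_j$. It differs from $\theta(\mathbf 1_{[0,b)},1)$ by at most $\delta_b$.

The level leverage of $\theta(w,0)$ is $\ell=N^{-1}\sum_i\sum_{t\ne i}\bar w(d_{it})$. For the band $[a,a+h)$ it has order $h(a+h)$. In the kernel model, the band effect divided by $\ell$ is an average of $\phi$ over the band.

### 2.3 Designs and risk

A *design* $\pi$ is any randomisation, independent of $\varepsilon$, that produces an allocation $\mathbf z$. Cluster, Bernoulli, randomised saturation, restricted and deterministic allocations are all included. An *estimator* is any measurable function of the randomisation and of $\mathbf y=(Y_i(\mathbf z))_i$.

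Let $\mathcal R^+(\pi;w,c,\delta)$ and $\mathcal R^-(\pi;w,c,\delta)$ be the minimax mean squared errors for $\theta(w,c)$ under $\pi$, over the additive and kernel models respectively. Then $\mathcal R^-\le\mathcal R^+$. The *tailored risk*
$$\mathcal R_*^\pm(w,c,\delta)=\inf_\pi\mathcal R^\pm(\pi;w,c,\delta)$$
is available to a designer who knows the estimand and the decay bound.

The *price of universality* $\Pi_m^\pm$ is the infimum of the numbers $P$ for which some single design $\pi$ satisfies
$$\mathcal R^\pm(\pi;w,c,\delta)\le P\,\mathcal R_*^\pm(w,c,\delta)$$
for all $w$ with $m$ pieces, all $c$ and all $\delta$.

## 3 Information across spatial scales

We write $\widehat f(\xi)=\int e^{-\mathrm i\xi\cdot x}f(x)\,dx$, identifying a function of distance with a radial function on $\mathbb R^2$. For $v\in\mathbb R^N$ we write $\widehat v(\xi)=\sum_tv_te^{-\mathrm i\xi\cdot s_t}$. A *window* is a continuous radial function $\kappa(\xi)$ that is positive away from the origin. Define
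$$I_\pi(\kappa)=\mathbb E\int\kappa\,|\widehat{\mathbf z}|^2\,d\xi,\qquad Z(\psi,\kappa)=\int\frac{|\widehat\psi|^2}{\kappa}\,d\xi.$$
The first measures how much of the allocation's variation lies in the window. The second is small when the kernel $\psi$ is concentrated there.

**Proposition 1 (The information budget).** *Let $\pi$ be any design.*

(i) *Let $\psi$ be a smooth kernel with compact support in $(0,\infty)$ that satisfies (2), and let $\theta_\psi$ be the value of $\theta(w,c)$ at $\tau=0$, $\phi=\psi$. If $Z(\psi,\kappa)<\infty$ and $Z(\psi,\kappa)I_\pi(\kappa)\le1$ for some window $\kappa$, then $\mathcal R^-(\pi;w,c,\delta)\ge\theta_\psi^2/8$.*

(ii) *Under Condition 1(a), if a family of windows satisfies $\sum_n\kappa_n(\xi)\lesssim(1+|\xi|)^{-4}$, then $\sum_nI_\pi(\kappa_n)\lesssim N$.*

Part (i) is a local form of level aliasing. A constant kernel is hidden by the intercept. In the same way, a kernel that varies at one scale is hidden by background variation at that scale, unless the allocation varies there too. Part (ii) says that the allocation cannot vary strongly at all scales at once.

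The bound (2) acts as an anchor for the global level. Two admissible kernels that differ by a constant differ by at most $2/(N-1)$, which moves a band effect by $O(\ell/N)$.

## 4 Randomisation and estimation

### 4.1 Dead leaves designs

A *share vector* is a positive probability vector $p=(p_0,\dots,p_K)$. The dead leaves design $\pi_p$ is generated as follows, with all draws independent.

1. At each individual, place a Poisson($p_0$) number of *leaves* of level $0$, each covering that individual alone.
2. For $1\le k\le K$, scatter discs of radius $2^k$ whose centres form a Poisson process of intensity $p_k/(\pi4^k)$. Those that cover at least one individual are the leaves of level $k$.
3. Give each leaf $\omega$ a fair sign $\sigma_\omega=\pm1$ and a uniform tie-breaking mark. Stack the leaves with lower levels on top, using the marks within a level.
4. Treat an individual if it is covered and the top leaf covering it has sign $+1$.

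The result is a cluster trial with clusters of all sizes, in which small clusters cut holes in large ones. The probability that an individual's top leaf has level $k$ is
$$q_k=e^{-(p_0+\dots+p_{k-1})}(1-e^{-p_k})\ge p_k/e.$$

### 4.2 Estimators

Each level is used to recover one octave of the weight. Partition the frequency plane into
$$\Xi_0=\{|\xi|>\tfrac12\},\qquad \Xi_k=\{2^{-k-1}<|\xi|\le2^{-k}\}\quad(0<k<K),\qquad \Xi_K=\{|\xi|\le2^{-K}\}.$$
Let $\widehat w$ be the transform of the step function equal to $w_j$ on $\{j\le|x|<j+1\}$ and zero for $|x|\ge R$. Then $\bar w$ has transform $\widehat w\widehat\chi$. Let $U$ be the transform of the uniform density on the unit disc, and note that $U(\xi)\ge\cos1>1/2$ for $|\xi|\le1$. Define real radial functions $g_k$ by
$$\widehat g_0=\frac{2\widehat w\widehat\chi\,\mathbf 1_{\Xi_0}}{q_0},\qquad \widehat g_k(\xi)=\frac{2\widehat w(\xi)\widehat\chi(\xi)\,\mathbf 1_{\Xi_k}(\xi)}{q_k\,U(2^k\xi)}\quad(k\ge1).$$

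To a leaf $\omega$ of level $k\ge1$ centred at $x$, attach the vector with entries $g_{\omega,i}=g_k(s_i-x)$. To a leaf of level $0$ at individual $t$, attach
$$g_{\omega,i}=g_0(s_i-s_t)+2(c-w_0)\mathbf 1\{i=t\}/q_0.$$
The estimator is
$$\hat\theta(w,c)=\frac1N\sum_iW_i(y_i-\bar y),\qquad W=\sum_\omega\sigma_\omega g_\omega. \tag{3}$$
As with the exposure reweighting of Harshaw et al. (2023), the weights are chosen for their covariance with the allocation. Because the outcomes are centred, the estimator does not depend on the intercept.

### 4.3 Error of the estimator

Define the *energy* of $w$ at scale $k$, and an area-weighted norm, by
$$E_k(w)=4^{-k}\sup_{\Xi_k}|\widehat w|^2,\qquad \|w\|_\circ^2=\sum_j(j+1)w_j^2.$$

**Proposition 2 (Error under a dead leaves design).** *Under Condition 1(a), the additive model and the design $\pi_p$, for every $(w,c)$,*
$$\mathbb E\{\hat\theta(w,c)-\theta(w,c)\}^2\lesssim\frac1N\left\{\frac{(c-w_0)^2}{p_0}+\sum_{k=0}^K\frac{E_k(w)}{p_k}\right\}.$$

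The bound needs no decay of spillover and no restriction on the error correlation. The next result locates the energy of the weights of interest. Write $k(h)=\lfloor\log_2h\rfloor$.

**Proposition 3 (The scales of an estimand).**

(i) *For a band of width $h\ge1$, $E_k(\mathbf 1_{[a,a+h)})\lesssim h(a+h)\,2^{-|k-k(h)|}$.*

(ii) *For every $w$, $E_k(w)\lesssim2^{-k}R\,\|w\|_\circ^2$.*

(iii) *Let $w$ have $m$ pieces, let $0\le\lambda_0\le\dots\le\lambda_{R-1}$, and put $f_j=(|w_j|-\lambda_j)_+$. There is a weight $\tilde w$ with $|w-\tilde w|\le4\lambda$ and $|\tilde w|\le2f$ entrywise, and $\sum_kE_k(\tilde w)\lesssim m\|f\|_\circ^2$.*

Part (i) uses the curvature of circles. A narrow band far from the origin has its energy at the scale of its width, so small discs measure it efficiently. Part (iii) allows the analyst to discard those parts of a weight on which the decay bound already limits the error.

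## 5 Design for many estimands

### 5.1 A complete class

Call $p$ *regular* if $2^{-1/2}\le p_{k+1}/p_k\le2^{1/2}$ for all $k<K$. For a band $A=[a,b)$ define
$$V_p(A,c,\delta)=\frac{c^2}{Np_0}+\max_{1\le h\le b-a}\min\left\{\delta_{a+h-1}^2,\ \frac{h(a+h)}{Np_{k(h)}}\right\},$$
where $h$ is an integer and an empty maximum is zero.

**Theorem 1 (Completeness for band estimands).** *Assume Condition 1.*

(i) *(Attainability) For every regular $p$, and all $A$, $c$ and $\delta$,*
$$\mathcal R^+(\pi_p;\mathbf 1_A,c,\delta)\lesssim V_p(A,c,\delta).$$

(ii) *(Necessity) For every design $\pi$ there is a regular $p$ such that, for all $A$, $c$ and $\delta$,*
$$\mathcal R^-(\pi;\mathbf 1_A,c,\delta)\gtrsim V_p(A,c,\delta).$$
*Hence $\mathcal R^+(\pi_p;\mathbf 1_A,c,\delta)\lesssim\mathcal R^-(\pi;\mathbf 1_A,c,\delta)$ simultaneously for all $A$, $c$ and $\delta$.*

(iii) *(Tailored risk) In both models,*
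$$\mathcal R_*^\pm(\mathbf 1_A,c,\delta)\asymp\frac{c^2}N+\max_{1\le h\le b-a}\min\left\{\delta_{a+h-1}^2,\ \frac{h(a+h)}N\right\}.$$

The theorem has three implications. First, for any collection of band estimands, the search over all distributions on $\{0,1\}^N$ reduces, up to a constant, to the choice of $K+1$ shares. Second, the level leverage determines the best attainable precision: with no information on decay ($\delta\equiv1$), the tailored risk of a band effect has order $\ell/N$. Third, when the error correlation is unknown, assuming a common kernel improves this risk by at most a constant.

### 5.2 The price of universality

**Theorem 2 (The price of universality).** *Assume Condition 1, and let $m$ be an integer with $1\le m\le R$.*

(i) *(One design for all estimands) With equal shares $p_k=1/(K+1)$,*
$$\mathcal R^+(\pi_p;w,c,\delta)\lesssim m\log(2R)\;\mathcal R_*^-(w,c,\delta)$$
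*for all $w$ with $m$ pieces, all $c$ and all $\delta$. With shares $p_k\propto\min\{1,(2^km/R)^{-1/2}\}$, the factor improves to $m\log(2R/m)$.*

(ii) *(Lower bound) Let $R_0=\min(R,N^{1/3})$. If $m\le R_0$, then $\Pi_m^\pm\gtrsim m\log(2R_0/m)$.*

*In particular, if $m\le R^{1/2}$ or $N\ge R^3$, then*
$$\Pi_m^\pm\asymp m\log(2R/m).$$

For the estimands of Table 1 the price is therefore logarithmic. The proof shows that this logarithm is already forced by the ATE alone when its range is unknown. Adding the direct effect, every binned dose–response value and every contrast costs only a further constant. At the other extreme, when $N\ge R^3$, a design that must serve arbitrary weights loses a factor of order $R$. The conflict between estimands is severe only when their weights oscillate.

### 5.3 Universal roll-out with unknown decay

**Corollary 1 (The ATE).** *Assume Condition 1, and let $R$ be the largest power of two not exceeding $D/2$. Fix $0<\gamma_1<\gamma_2$, and consider the decay bounds $\delta_j=(1+j)^{-\gamma}$ with $\gamma\in[\gamma_1,\gamma_2]$. The following hold in both models for all sufficiently large $N$, with constants that may also depend on $\gamma_1$ and $\gamma_2$.*

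(i) *The minimax mean squared error for the ATE, over all designs and estimators, has order $N^{-\gamma/(\gamma+1)}$.*

(ii) *The equal-share design has minimax mean squared error $\lesssim(\log N/N)^{\gamma/(\gamma+1)}$ for every $\gamma$. Every design has minimax mean squared error $\gtrsim(\log N/N)^{\gamma/(\gamma+1)}$ for some $\gamma$.*

(iii) *Under the equal-share design, an estimator that does not use $\gamma$ has squared error $\lesssim(\log^2N/N)^{\gamma/(\gamma+1)}$ with probability at least $0.95$.*

The rate in (i) is the one found by Faridani and Niehaus (2026) for linear estimators. Part (ii) gives the exact order of the cost of postponing the decay assumption until the analysis. Part (iii) uses the selection rule of Lepski (1991), and we do not claim that its second logarithm is necessary.

### 5.4 Summary

> **The budget across scales.** Assume Condition 1 and (1)–(2), and take $\delta\equiv1$. For a band effect of width $h$ and level leverage $\ell$, up to constants:
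>
> (i) *Tailored risk.* The best design has mean squared error $\ell/N$.
>
> (ii) *Budget.* Every design has shares summing to one, and mean squared error at least $\min\{1,\ell/(Np_{k(h)})\}$.
>
> (iii) *Attainment.* The dead leaves design with those shares attains this bound for all bands at once.
>
> (iv) *Universality.* Equal shares lose at most a factor $\log R$, and no design guarantees a smaller loss.

## 6 Conclusions

Under additive spillover, a trialist can postpone the choice among the standard estimands, and the assumption about range, until after allocation. The cost is logarithmic in the number of distance bins. Prior knowledge of the range, or a preference for one estimand, can be expressed by moving shares towards the relevant scale.

The results have limits. They rely on additivity, Euclidean distance and a population without large gaps, and they resolve the dose–response curve only to the width of a bin. They concern one round of outcomes, so baseline surveys and outcome-adaptive allocation are not covered. Risk is a worst case over spatial correlation, and smaller errors may be possible if that correlation is known to be weak. Finally, the design requires that near neighbours can be allocated differently, and we have not optimised the constants. Its performance at the sample sizes of current trials remains to be assessed numerically.

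## References

Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

Faridani, S. and Leung, M. P. (2026). Designing spatial treatments. arXiv:2609.08335.

Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.

Harshaw, C., Sävje, F., Eisenstat, D., Mirrokni, V. and Pouget-Abadie, J. (2023). Design and analysis of bipartite experiments under a linear exposure-response model. *Electronic Journal of Statistics*, 17, 464–518.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

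Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, A. B., Mumford, D. and Huang, J. (2001). Occlusion models for natural images: a statistical study of a scale-invariant dead leaves model. *International Journal of Computer Vision*, 41, 35–59.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, 454–466.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics*, 50, 3064–3087.

Leung, M. P. (2025). Cluster-randomized trials with cross-cluster interference. arXiv:2310.18836.

Matheron, G. (1968). Modèle séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique, Fontainebleau.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rojas, C. R., Welsh, J. S., Goodwin, G. C. and Feuer, A. (2007). Robust optimal experiment design for system identification. *Automatica*, 43, 993–1008.

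Ugander, J. and Yin, H. (2023). Randomized graph cluster randomization. *Journal of Causal Inference*, 11, 20220014.

Wang, Y., Samii, C., Chang, H. and Aronow, P. M. (2025). Design-based inference for spatial experiments under unknown interference. *Annals of Applied Statistics*, 19, 744–768.

Watson, S. I., Hancock, P., Fraser-Govil, J., DeWalt, K. and Smith, T. A. (2026). Embracing spillover: spatial effects in experiments. arXiv:2607.06506.

## Supplementary Material

### S1 Consequences of the geometry

**Sampling.** Apply the Sobolev embedding of $H^2$ into the continuous functions on each square of the unit grid. With Condition 1(a), this gives
$$\sum_iF(s_i)^2\lesssim\int(1+|\xi|)^4|\widehat F|^2 \tag{S1}$$
for every continuous real $F\in H^2(\mathbb R^2)$. For $v\in\mathbb R^N$, take $\widehat F=(1+|\xi|)^{-4}\widehat v$. The right side of (S1) is then finite and equals $(2\pi)^2\sum_iv_iF(s_i)$. Cauchy–Schwarz and (S1) yield
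$$\int(1+|\xi|)^{-4}|\widehat v|^2\lesssim\|v\|^2. \tag{S2}$$

**Counting.** Fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in $[\frac14,\frac34]$ and equal to one on $[\frac38,\frac58]$. For a nonempty band $[a,a+h)$ put $\psi_{a,h}(d)=\zeta\{(d-a)/h\}$. On its support, $\sum_{j=a}^{a+h-1}\beta_j=1$. For every $i$,
$$\sum_{t\ne i}\psi_{a,h}(d_{it})\asymp h(a+h). \tag{S3}$$

For the upper bound, cover the annulus by $\lesssim h(a+h)$ unit squares. For the lower bound, consider the annulus about $s_i$ with radii $a+7h/16$ and $a+9h/16$. As $a+h\le D/2$, one of its quadrants lies in $[0,D]^2$, and this quadrant has area $\gtrsim h(a+h)$. Each of its points is within $1/16$ of some individual $t$, and any such $t$ has $\psi_{a,h}(d_{it})=1$. There must be $\gtrsim h(a+h)$ such individuals.

Since $|x|\ge h/4$ on the support, the Laplacian satisfies $|\Delta\psi_{a,h}|\lesssim h^{-2}$. Therefore
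$$\|\psi_{a,h}\|_{L^2}^2+h^4\|\Delta\psi_{a,h}\|_{L^2}^2\lesssim h(a+h). \tag{S4}$$

### S2 Proof of Proposition 1

(i) We may assume $\psi\ne0$. Write $Z=Z(\psi,\kappa)$. Take Gaussian errors with covariance
$$\Sigma_{it}=\frac1Z\int e^{\mathrm i\xi\cdot(s_i-s_t)}\frac{|\widehat\psi|^2}{\kappa}\,d\xi.$$
This field is stationary and isotropic with unit variance. The matrix $\Sigma$ is invertible, because $\widehat\psi$ is analytic and so is nonzero almost everywhere.

Put $S_i=\sum_t\psi(d_{it})z_t$, noting that $\psi(0)=0$. For every $v\in\mathbb R^N$, Fourier inversion and Cauchy–Schwarz give
$$(v^\top S)^2\le\Big(\int|\widehat\psi|\,|\widehat{\mathbf z}|\,|\widehat v|\Big)^2\le(v^\top\Sigma v)\,Z\int\kappa|\widehat{\mathbf z}|^2.$$
Hence $S^\top\Sigma^{-1}S\le Z\int\kappa|\widehat{\mathbf z}|^2$.

Compare $\phi=0$ with $\phi=\psi$, both with $\alpha=\tau=0$. The Kullback–Leibler divergence between the two joint laws of the randomisation and the outcomes is $\frac12\mathbb E(S^\top\Sigma^{-1}S)\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. Since $x^2+(x-\theta_\psi)^2\ge\theta_\psi^2/2$ for all $x$, the two mean squared errors of any estimator sum to at least $\theta_\psi^2/4$.

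(ii) Apply (S2) with $v=\mathbf z$, using $\|\mathbf z\|^2\le N$. ∎

We also record that, for every design,
$$\mathcal R^-(\pi;w,c,\delta)\ge c^2/(8N). \tag{S5}$$
This follows by the same comparison with $\phi=0$, independent standard normal errors, and $\tau\in\{0,N^{-1/2}\}$.

### S3 Proof of Proposition 2

Let $\Gamma=(c-w_0)^2/p_0+\sum_kE_k/p_k$, where $E_k=E_k(w)$. Let $\Phi$ be the matrix with diagonal $\tau_i$ and off-diagonal entries $\phi_{it}$, and put $S=\Phi\mathbf z$. By (2), the absolute row sums of $\Phi$ are at most $2$, so $|S_i|\le2$.

The leaves, with their signs and marks, form a Poisson process $\eta$ with finite intensity measure $\mu$. The leaves of level $k$ that cover a given individual have $\mu$-measure $p_k$. Write $B_\omega$ for the set of individuals covered by $\omega$, and $D_\omega T$ for the change in a functional $T(\eta)$ when $\omega$ is added. We use two standard results (Last and Penrose, 2017, Theorems 4.1 and 18.7).

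- *Mecke's equation.* For measurable $f\ge0$, $\mathbb E\sum_{\omega\in\eta}f(\omega,\eta)=\int\mathbb Ef(\omega,\eta\cup\{\omega\})\,\mu(d\omega)$.
- *The Poincaré inequality.* For square-integrable $T$, $\operatorname{Var}T\le\int\mathbb E(D_\omega T)^2\,\mu(d\omega)$.

**Step 1: the mean.** Conditional on everything except the signs, $\sigma_\omega z_t$ has mean $\frac12$ if $\omega$ is the top leaf at $t$, and zero otherwise. Given that this top leaf has level $k\ge1$, its centre is uniform on the disc of radius $2^k$ about $s_t$. Averaging $g_k$ over that disc multiplies its transform by $U(2^k\xi)$.

Level $k$ therefore contributes to $\mathbb E(W_iz_t)$ the inverse transform of $\widehat w\widehat\chi\mathbf 1_{\Xi_k}$ at $s_i-s_t$. The same holds at level $0$, with the additional diagonal term. Summing over levels,
$$\mathbb E(W_iz_t)=\bar w(d_{it})+(c-w_0)\mathbf 1\{i=t\}.$$
As $\bar w(0)=w_0$, we obtain $\mathbb E\langle W,S\rangle=N\theta(w,c)$.

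**Step 2: two bounds on the weights.** Let $G_k$ be the supremum of $\|g_\omega\|^2$ over leaves of level $k$. We claim that, for all $v\in\mathbb R^N$,
$$\mathbb E\langle W,v\rangle^2=\int\langle g_\omega,v\rangle^2\,\mu(d\omega)\lesssim\Gamma\|v\|^2,\qquad\text{and}\qquad \sum_kp_kG_k\lesssim\Gamma. \tag{S6}$$

The equality holds because the signs are independent and fair. By Plancherel's theorem and (S2), level $k\ge1$ contributes to the integral at most a constant times
$$p_k4^{-k}\int|\widehat g_k|^2|\widehat v|^2\lesssim\frac{E_k}{p_k}\int_{|\xi|\le1}|\widehat v|^2\lesssim\frac{E_k}{p_k}\|v\|^2.$$
At level $0$, apply (S1) to $F(x)=\sum_iv_ig_0(s_i-x)$. Since $|\widehat\chi|\lesssim(1+|\xi|)^{-4}$, (S2) gives
$$p_0\sum_tF(s_t)^2\lesssim\frac{E_0}{p_0}\int(1+|\xi|)^4|\widehat\chi|^2|\widehat v|^2\lesssim\frac{E_0}{p_0}\|v\|^2.$$
The diagonal term adds at most a constant times $(c-w_0)^2\|v\|^2/p_0$.

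For the second claim, (S1) gives, uniformly in $x$,
$$\sum_ig_k(s_i-x)^2\lesssim\int(1+|\xi|)^4|\widehat g_k|^2\lesssim E_k/p_k^2.$$
Here we used that $\Xi_k$ has area $\lesssim4^{-k}$ when $k\ge1$, and the decay of $\widehat\chi$ when $k=0$. The diagonal term adds at most a constant times $(c-w_0)^2/p_0^2$ to $G_0$.

**Step 3: the variance of $T=\langle W,S\rangle$.** This variable is square integrable, being bounded by a multiple of the number of leaves. For a set $B$ of individuals, let $\Lambda(B)$ be the vector with entries $\sum_{t\in B}|\Phi_{it}|$. Adding a leaf changes only the allocations it covers. So, entrywise,
$$|D_\omega S|\le\Lambda(B_\omega),\qquad |D_{\omega'}D_\omega S|\le2\Lambda(B_\omega\cap B_{\omega'}).$$
From $\|\Lambda(B)\|^2\le2\sum_i\sum_{t\in B}|\Phi_{it}|$ and $\sum_kp_k=1$, we have
$$\int_{\text{level }k}\|\Lambda(B_\omega)\|^2\mu(d\omega)\le4Np_k,\qquad \int_{\text{level }k}\int\|\Lambda(B_\omega\cap B_{\omega'})\|^2\mu(d\omega)\,\mu(d\omega')\le4Np_k. \tag{S7}$$

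Now
$$D_\omega T=\sigma_\omega\langle g_\omega,S\rangle+\sigma_\omega\langle g_\omega,D_\omega S\rangle+\langle W,D_\omega S\rangle.$$
The squared first term has $\mu$-integral $\lesssim\Gamma N$ by (S6). By Cauchy–Schwarz and (S7), the squared second term has $\mu$-integral at most $4N\sum_kp_kG_k\lesssim\Gamma N$.

For the third term, fix $\omega$. Let $\mathcal U$ be the set of possible leaves that lie beneath $\omega$ and share an individual with it. A disc of level $k$ in $\mathcal U$ is at least as large as $\omega$, so its centre is within $2^{k+1}$ of the centre of $\omega$. The part of $\mathcal U$ at level $k$ thus has measure at most $4p_k$, and this also holds for $k=0$. Split $W=W'+W''$ into the contributions of the leaves inside and outside $\mathcal U$.

The second moment formula for a Poisson sum gives
$$\mathbb E\Big(\sum_{\omega'\in\eta\cap\mathcal U}\|g_{\omega'}\|\Big)^2\le\{1+\mu(\mathcal U)\}\int_{\mathcal U}\|g_{\omega'}\|^2\mu(d\omega')\le20\sum_kp_kG_k\lesssim\Gamma.$$
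Hence $\mathbb E\langle W',D_\omega S\rangle^2\lesssim\Gamma\|\Lambda(B_\omega)\|^2$.

Next, $D_\omega z_t$ vanishes unless $\omega$ covers $t$ and no leaf above $\omega$ does. In that case it equals $\mathbf 1\{\sigma_\omega=1\}-z_t$, and $z_t$ is determined by the leaves in $\mathcal U$. So $D_\omega S$ does not depend on the *signs* of the leaves outside $\mathcal U$. Average over those signs, then apply Mecke's equation and (S6):
$$\begin{aligned}\mathbb E\langle W'',D_\omega S\rangle^2&=\mathbb E\sum_{\omega'\in\eta\setminus\mathcal U}\langle g_{\omega'},D_\omega S\rangle^2\le\int\mathbb E\langle g_{\omega'},D_\omega S+D_{\omega'}D_\omega S\rangle^2\,\mu(d\omega')\\&\lesssim\Gamma\|\Lambda(B_\omega)\|^2+\int\|g_{\omega'}\|^2\,\|\Lambda(B_\omega\cap B_{\omega'})\|^2\,\mu(d\omega').\end{aligned}$$
By (S6) and (S7), the bounds for both $W'$ and $W''$ integrate over $\omega$ to $\lesssim\Gamma N$. The Poincaré inequality gives $\operatorname{Var}T\lesssim\Gamma N$.

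**Step 4: errors and centring.** From (1) and (3),
$$N(\hat\theta-\theta)=(T-\mathbb ET)+\langle W,\varepsilon-\bar\varepsilon\mathbf 1\rangle-\bar S\,\langle W,\mathbf 1\rangle. \tag{S8}$$
The errors are independent of $W$, $\mathbb E\|\varepsilon-\bar\varepsilon\mathbf 1\|^2\le N$, and $|\bar S|\le2$. By Step 3 and (S6), each term has second moment $\lesssim\Gamma N$. ∎

### S4 Proof of Proposition 3

A radial function has transform $\widehat f(\xi)=2\pi\int_0^\infty f(r)J_0(r|\xi|)\,r\,dr$. The Bessel functions satisfy $|J_0|\le1$, $|J_0(x)|+|J_1(x)|\lesssim x^{-1/2}$ and $\{xJ_1(x)\}'=xJ_0(x)$. So if $|f|\le1$ and $f$ is supported in $[a,a+h]$,
$$|\widehat f(\xi)|^2\lesssim(a+h)h^2/|\xi|. \tag{S9}$$

(i) Put $b=a+h$. The transform of the indicator is $2\pi\{bJ_1(b|\xi|)-aJ_1(a|\xi|)\}/|\xi|$, whose square is $\lesssim b/|\xi|^3$. For $k<K$ we have $|\xi|>2^{-k-1}$ on $\Xi_k$. Together with (S9), this gives
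$$E_k\lesssim bh\min(h/2^k,\,2^k/h).$$
For $k=K$, bound the transform by the area of the annulus. As $b\le R$, we get $E_K\lesssim(bh)^2/R^2\le bh\cdot h/R$.

(ii) By Cauchy–Schwarz,
$$|\widehat w(\xi)|^2\lesssim\|w\|_\circ^2\int_0^RJ_0(r|\xi|)^2\,r\,dr\lesssim\|w\|_\circ^2\min(R/|\xi|,\,R^2).$$
Use the first bound for $k<K$ and the second for $k=K$.

(iii) Split the index set into at most $2m$ intervals, on each of which $w$ does not change sign and $|w|$ is monotone. The map $w\mapsto\{\sum_kE_k(w)\}^{1/2}$ is a seminorm. By the triangle and Cauchy–Schwarz inequalities, it suffices to treat one such interval $I=[a,b)$, with $w\ge0$ on $I$ and $w=0$ elsewhere, and to obtain $\tilde w$ with $\sum_kE_k(\tilde w)\lesssim\|f\|_\circ^2$.

Suppose $\tilde w=\sum_Au_A\mathbf 1_A$ with $u_A\ge0$, where band $A$ has width $h_A$ and right endpoint $b_A$. Put
$$e_l=\sum_{A:\,k(h_A)=l}u_A(h_Ab_A)^{1/2}.$$
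By (i), $E_k(\tilde w)^{1/2}\lesssim\sum_l2^{-|k-l|/2}e_l$. Young's convolution inequality then gives $\sum_kE_k(\tilde w)\lesssim\sum_le_l^2$.

*Nonincreasing case.* Take $\tilde w=f$, so that $|w-\tilde w|\le\lambda$. Since $f$ is nonincreasing on $I$ and zero beyond it,
$$f=\sum_{h=1}^{b-a}(f_{a+h-1}-f_{a+h})\mathbf 1_{[a,a+h)}$$
with nonnegative coefficients. Telescoping gives
$$e_l^2\lesssim2^l(a+2^l)f_{a+2^l-1}^2\lesssim\sum_{j:\;2^{l-1}<j-a+1\le2^l}(j+1)f_j^2.$$
These ranges of $j$ are disjoint, so $\sum_le_l^2\lesssim\|f\|_\circ^2$.

*Nondecreasing case.* For $n\in\mathbb Z$ let
$$I_n=\{j\in I:\ 2^{n-1}<w_j\le2^n,\ \lambda_j\le2^{n-2}\}.$$
Take $\tilde w=w$ on $\bigcup_nI_n$ and zero elsewhere. On the union $w\le2f$, and off it $w\le4\lambda$, as required.

Each nonempty $I_n$ is a band, of width $h_n$ and right endpoint $b_n$ say, and $b_n$ increases with $n$. The monotone function $w\mathbf 1_{I_n}$ is a nonnegative combination of indicators of sub-bands of $I_n$, with coefficients summing to at most $2^n$. Therefore
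$$e_l\lesssim\sum_{n:\,h_n\ge2^l}2^n(2^lb_n)^{1/2}.$$
Successive terms at least double, so the sum is at most twice its last term. Hence
$$\sum_le_l^2\lesssim\sum_n4^nb_n\sum_{l:\,2^l\le h_n}2^l\lesssim\sum_n4^nb_nh_n\lesssim\|\tilde w\|_\circ^2\le4\|f\|_\circ^2.$$
The third inequality uses $\sum_{j\in I_n}(j+1)\ge h_nb_n/2$. ∎

### S5 Proof of Theorem 1

(i) Put $v(h)=h(a+h)/(Np_{k(h)})$. Regularity gives $1/p_k\le2^{|k-k(h)|/2}/p_{k(h)}$, and in particular $1/(Np_0)\le v(h)$. Propositions 2 and 3(i) then show that $\hat\theta(\mathbf 1_{[a,a+h)},c)$ has mean squared error $\lesssim c^2/(Np_0)+v(h)$ about its own target.

Let $h^*$ be the largest $h\in\{1,\dots,b-a\}$ with $v(h)\le\delta_{a+h-1}^2$, or zero if there is none. Use the estimator $\hat\theta(\mathbf 1_{[a,a+h^*)},c)$. If $h^*\ge1$ then $v(h^*)\le V_p$, and if $h^*=0$ this term is absent. If $h^*=b-a$, the target is the required estimand. Otherwise the two differ by at most $\delta_{a+h^*}$. Maximality gives $\delta_{a+h^*}^2<v(h^*+1)$, so $\delta_{a+h^*}^2\le V_p$.

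(ii) Use the windows
$$\kappa_k(\xi)=\min\{(2^k|\xi|)^{1/2},\,(2^k|\xi|)^{-4}\},\qquad 0\le k\le K.$$
Their sum is $\lesssim(1+|\xi|)^{-4}$, so $\sum_kI_\pi(\kappa_k)\lesssim N$ by Proposition 1(ii). Define
$$p_k\ \propto\ 2^{-k/2}+\frac1N\sum_{l=0}^K2^{-|k-l|/2}I_\pi(\kappa_l).$$
This vector is regular and does not depend on $A$, $c$ or $\delta$. Its normalising constant is $\asymp1$. Thus $p_0\gtrsim1$ and $I_\pi(\kappa_k)\lesssim Np_k$.

The first term of $V_p$ is covered by (S5). For the second, fix $1\le h\le b-a$, and write $\psi=\psi_{a,h}$ and $k=k(h)$. By (S4) and (S9),
$$Z(\psi,\kappa_k)\lesssim h^4\|\Delta\psi\|_{L^2}^2+\int_{|\xi|\le2/h}\frac{(a+h)h^2}{|\xi|}\,(h|\xi|)^{-1/2}\,d\xi\lesssim h(a+h).$$
Take the kernel $u\psi$, where $u$ is a sufficiently small constant multiple of
$$\min\left[\frac{\delta_{a+h-1}}{h(a+h)},\ \{h(a+h)Np_k\}^{-1/2}\right].$$
This kernel puts no spillover in bins $j\ge a+h$, so it satisfies (2) by (S3). It also has $Z(u\psi,\kappa_k)I_\pi(\kappa_k)\le1$. By (S3), its estimand is $\gtrsim uh(a+h)$. Proposition 1(i) gives risk $\gtrsim\min\{\delta_{a+h-1}^2,v(h)\}$, and we maximise over $h$.

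(iii) The lower bound follows from (ii), since $p_k\le1$. For the upper bound, select $h^*$ as in (i), but with $v(h)=h(a+h)/N$. Use the regular shares $p_k\propto2^{-k/2}+2^{-|k-k(h^*)|/2}$, omitting the second term if $h^*=0$. Then $p_0\gtrsim1$, and $p_{k(h^*)}\gtrsim1$ when $h^*\ge1$, so the argument of (i) applies. ∎

### S6 Proof of Theorem 2(i)

We first bound the tailored risk of an arbitrary weight from below by a modulus of continuity, in the manner of Donoho (1994). Define the compact, convex, symmetric sets
$$\mathcal X=\Big\{x\in\mathbb R^R:\sum_{l\ge j}|x_l|\le\delta_j\text{ for all }j<R\Big\},\qquad \mathcal Y=\Big\{x\in\mathbb R^R:\sum_j\frac{x_j^2}{j+1}\le\frac1N\Big\}.$$
Let $Q$ be the maximum of $\sum_jw_jx_j$ over $\mathcal X\cap\mathcal Y$. Both sets are invariant under sign changes of coordinates, so there is a maximiser $x$ with $w_jx_j\ge0$ for every $j$.

Consider the kernel
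$$\psi=u\sum_j\frac{x_j}{j+1}\,\psi_{j,1},$$
for a small constant $u>0$. The summands have disjoint supports, and $\beta_j=1$ on the $j$th. By (S3), $\psi$ satisfies (2) and $\theta_\psi\gtrsim uQ$. For the window $\kappa=(1+|\xi|)^{-4}$, (S4) gives $Z(\psi,\kappa)\lesssim u^2/N$, while $I_\pi(\kappa)\lesssim N$ for every design. Proposition 1(i) and (S5) yield
$$\mathcal R_*^-(w,c,\delta)\gtrsim c^2/N+Q^2. \tag{S10}$$

We now construct an estimator. The support function of $\mathcal Y$ is $N^{-1/2}\|\cdot\|_\circ$. Let $H(e)=\max_{x\in\mathcal X}\sum_je_jx_j$ be that of $\mathcal X$. When two convex sets have a common relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Here the origin is such a point. So there is a weight $w'$ with
$$Q=H(w-w')+N^{-1/2}\|w'\|_\circ.$$

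Put $\lambda_j=\max_{l\le j}|w_l-w'_l|$. The value $H(e)$ depends only on the $|e_j|$ and is nondecreasing in each. Moreover $H(\lambda)\le H(w-w')$. Indeed, given a nonnegative $x\in\mathcal X$, we may move each mass $x_j$ to an index $l\le j$ at which the maximum defining $\lambda_j$ is attained, and the result stays in $\mathcal X$. Also $f=(|w|-\lambda)_+\le|w'|$.

Take $\tilde w$ from Proposition 3(iii), and use the estimator $\hat\theta(\tilde w,c)$. By (2), $(\vartheta_j)_{j<R}\in\mathcal X$. Hence
$$|\theta(w,c)-\theta(\tilde w,c)|\le4H(\lambda)\le4Q,\qquad \tilde w_0^2\le\|\tilde w\|_\circ^2\le4NQ^2,\qquad \sum_kE_k(\tilde w)\lesssim mNQ^2.$$
With equal shares, Proposition 2 bounds the mean squared error for $\theta(w,c)$ by a constant times $m(K+1)(c^2/N+Q^2)$. Comparison with (S10) proves the first claim.

For the second choice of shares, put $L=\log_2(2R/m)\ge1$. Then $1/p_k\lesssim L\max\{1,(2^km/R)^{1/2}\}$, and $1/p_0\lesssim L$. The levels with $2^k\le R/m$ contribute $\lesssim mLNQ^2$ to $\sum_kE_k(\tilde w)/p_k$, as before. By Proposition 3(ii), the remaining levels contribute at most a constant times
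$$LNQ^2\sum_{2^k>R/m}\frac R{2^k}\Big(\frac{2^km}R\Big)^{1/2}=mLNQ^2\sum_{2^k>R/m}\Big(\frac R{2^km}\Big)^{1/2}\lesssim mLNQ^2.$$
The mean squared error is therefore $\lesssim mL(c^2/N+Q^2)$, and (S10) completes the proof. ∎

### S7 Proof of Theorem 2(ii)

Fix a design $\pi$. It suffices to find an estimand and a decay bound for which $\mathcal R^-(\pi)/\mathcal R_*^+$ is as large as claimed. Throughout we use $\delta_j=\mathbf 1\{j<r\}$, for a power of two $r\le R$ to be chosen.

**Step 1: one piece.** Let $p$ be given by Theorem 1(ii). Some $k\le K/2$ has $p_k\le2/(K+1)$. Take $r=2^k$ and the estimand $\theta(\mathbf 1_{[0,r)},1)$, which is the ATE under this decay bound. By Theorem 1, its risk under $\pi$ is $\gtrsim\min\{1,r^2/(Np_k)\}$, and its tailored risk is $\lesssim r^2/N$. Since $N/r^2\ge R\ge K+1$, we conclude that $\Pi_1^\pm\gtrsim\log(2R)$.

The price is nondecreasing in $m$, so this proves the claim for $m$ up to any fixed constant $m_0$. Steps 2–4 treat $m_0<m\le R_0/20$, with $m_0$ sufficiently large. For $R_0/20<m\le R_0$, the claim then follows by comparison with $m'=\max(1,\lfloor R_0/20\rfloor)$, because $m\log(2R_0/m)\lesssim R_0\lesssim m'$.

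**Step 2: a frequency that the design neglects.** For integers $m<\nu\le2m$, define functions on $\mathbb R^2$ by
$$F_\nu(x)=\cos(\nu|x|)\,\zeta(|x|),\qquad \Psi_\nu=-\nu^{-2}\Delta F_\nu.$$
For a smooth function $f$ of $\rho=|x|$, supported in $[\frac14,\frac34]$,
$$(\Delta+\nu^2)(e^{\mathrm i\nu\rho}f)=e^{\mathrm i\nu\rho}\{\mathrm i\nu(2f'+f/\rho)+f''+f'/\rho\}.$$
Applying this once gives $\Psi_\nu=F_\nu+O(1/\nu)$ uniformly. Applying it twice gives $\|(\Delta+\nu^2)^2F_\nu\|_{L^2}\lesssim\nu^2$. Define the window
$$\kappa^{(\nu)}(\xi)=\frac{|\xi|^4}{\nu^4+(|\xi|^2-\nu^2)^4}.$$
Since $\widehat\Psi_\nu=(|\xi|/\nu)^2\widehat F_\nu$,
$$Z(\Psi_\nu,\kappa^{(\nu)})=\int|\widehat F_\nu|^2\{1+\nu^{-4}(|\xi|^2-\nu^2)^4\}\lesssim1. \tag{S11}$$

The window is bounded both by $(|\xi|/\nu)^4/\{1+(|\xi|-\nu)^4\}$ and by $(|\xi|-\nu)^{-4}$. Using the first bound for $|\xi|\le4m$ and the second otherwise,
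$$\sum_{m<\nu\le2m}\kappa^{(\nu)}(\xi)\lesssim\min\{(|\xi|/m)^4,\,(m/|\xi|)^4\}.$$
Let $r$ range over the powers of two in $[10m,R_0]$. Summing geometric series gives $\sum_{r,\nu}\kappa^{(\nu)}(r\xi)\lesssim(1+|\xi|)^{-4}$. There are $\gtrsim mL_0$ pairs $(r,\nu)$, where $L_0=\log(2R_0/m)$. By Proposition 1(ii), for one of these pairs the window $\kappa(\xi)=\kappa^{(\nu)}(r\xi)$ has
$$I_\pi(\kappa)\lesssim N/(mL_0).$$
Fix this pair and put $\psi(x)=\Psi_\nu(x/r)$. By (S11) and scaling, $Z(\psi,\kappa)\lesssim r^2$.

**Step 3: an estimand at that frequency.** Let
$$\mathcal P=\{d\in[3r/8,5r/8]:\cos(\nu d/r)\ge\tfrac12\}.$$
Set $w_j=1$ if $[j-\frac14,j+\frac54]\subset\mathcal P$, and $w_j=0$ otherwise. The set $\mathcal P$ consists of at most $\nu/(8\pi)+2$ intervals. At least $\nu/(8\pi)-2$ of them have the full length $2\pi r/(3\nu)\ge r/m\ge10$.

For $m_0$ large, it follows that $w$ has at most $m$ pieces, that $w_j=1$ for $\gtrsim r$ indices, all at least $3r/8$, and that $\psi\ge\frac14$ on $\mathcal P$. As $\beta_j\ge\psi_{j,1}$, (S3) gives $\theta_\psi\gtrsim r^2$ for the estimand $\theta(w,0)$.

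The kernel $\psi$ is bounded by a constant and supported in $[r/4,3r/4]$. So Proposition 1(i) applies to $u\psi$ when $u$ is a small constant multiple of $\min[r^{-2},\{mL_0/(Nr^2)\}^{1/2}]$. Since $mL_0r^2\lesssim R_0^3\le N$, it gives
$$\mathcal R^-(\pi;w,0,\delta)\gtrsim\min(1,\,mL_0r^2/N)\gtrsim mL_0r^2/N.$$

**Step 4: a tailored design for that estimand.** It remains to show that $\mathcal R_*^+(w,0,\delta)\lesssim r^2/N$. We use Matérn thinning, as in Faridani and Leung (2026). Note that $0\le\bar w\le1$, that $\bar w$ vanishes at zero and beyond $r$, and that (2) forces $\phi_{it}=0$ when $d_{it}\ge2r$.

Give the individuals independent uniform marks and fair signs $\sigma_i$. Let $n_i\lesssim r^2$ count the individuals within $4r$ of $i$, including $i$. Call $i$ *focal* if it has the smallest mark among them, an event of probability $1/n_i$. Focal individuals are more than $4r$ apart. Around each focal $i$ with $\sigma_i=1$, treat each $t$ independently with probability $\bar w(d_{it})$. Treat no one else.

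Use (3) with $W_i=2n_i\sigma_i\mathbf 1\{i\text{ focal}\}$, and define $S$ and $T$ as in §S3. A focal individual is affected only by the treatments placed around it, so $\mathbb ET=N\theta(w,0)$. The $W_i$ are centred and uncorrelated with variances $4n_i$, so $\mathbb E\langle W,v\rangle^2\lesssim r^2\|v\|^2$.

Divide the region into $\lesssim N/r^2$ squares of side $r$. Each contains at most one focal individual, and so contributes $\lesssim r^2$ to $T$ in absolute value. Each product $W_iS_i$ depends only on the draws attached to individuals within $4r$ of $i$. Each square's contribution is therefore independent of all but a bounded number of the others, and $\operatorname{Var}T\lesssim Nr^2$. Decomposition (S8) gives mean squared error $\lesssim r^2/N$. This proves (ii).

For the final assertion of the theorem, note that $N\ge R^3$ gives $R_0=R$. In general $N\ge R^2$ gives $R_0\ge R^{2/3}$, so $m\le R^{1/2}$ implies $m\le R_0$ and $\log(2R_0/m)\gtrsim\log(2R)$. ∎

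### S8 Proof of Corollary 1

Here $R\asymp N^{1/2}$ and $K\asymp\log N$. The kernels used to prove Theorem 1(ii) for $A=[0,R)$ put no spillover in bins $j\ge R$. For them the ATE equals $\theta(\mathbf 1_A,1)$. So every design has shares $p$ for which its minimax risk for the ATE is at least a constant times
$$\max_{1\le h\le R}\min\{h^{-2\gamma},\ h^2/(Np_{k(h)})\}. \tag{S12}$$
Conversely, under $\pi_p$ with $p$ regular, the first paragraph of §S5 shows that $\hat\theta(\mathbf 1_{[0,h)},1)$ has mean squared error for the ATE at most a constant times
$$h^{-2\gamma}+h^2/(Np_{k(h)}). \tag{S13}$$

(i) Take $h=\lceil N^{1/(2\gamma+2)}\rceil$, which is at most $R$ for large $N$. Use $p_k\le1$ in (S12), and $p_k\propto2^{-|k-k(h)|/2}$ in (S13).

(ii) Put $h_\gamma=(N/\log N)^{1/(2\gamma+2)}$. For the upper bound, use equal shares and $h=\lceil h_\gamma\rceil$ in (S13). For the lower bound, note that as $\gamma$ runs over $[\gamma_1,\gamma_2]$, $h_\gamma$ passes through $\gtrsim\log N$ powers of two, all at most $R$. One of these, $h_\gamma=2^k$, has $p_k\lesssim1/\log N$. For that $\gamma$, (S12) is $\gtrsim(\log N/N)^{\gamma/(\gamma+1)}$.

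(iii) Write $\hat\theta_k=\hat\theta(\mathbf 1_{[0,2^k)},1)$ for $0\le k\le K$. Its mean squared error about its own target is at most $C_04^k(K+1)/N$, where $C_0$ depends only on $M$ and $\chi$. Put $t_k=2^k(K+1)(20C_0/N)^{1/2}$. By Chebyshev's inequality and a union bound, with probability at least $0.95$ every $\hat\theta_k$ is within $t_k$ of its target. We work on this event.

Let $\hat k$ be the smallest $k$ such that $|\hat\theta_k-\hat\theta_l|\le4t_l$ for all $l\ge k$. Let $k^*$ be the smallest $k$ with $2^{-k\gamma}\le t_k$, which exists for large $N$ because $t_K\gtrsim K$. For $l\ge k^*$ we have $|\hat\theta_l-\mathrm{ATE}|\le2t_l$. It follows that $\hat k\le k^*$ and
$$|\hat\theta_{\hat k}-\mathrm{ATE}|\le4t_{k^*}+2t_{k^*}.$$
For large $N$ we have $t_0<1$, so $k^*\ge1$. Minimality of $k^*$ then gives $t_{k^*}\le2t_0^{\gamma/(\gamma+1)}$. Since $t_0^2\asymp\log^2N/N$, the claim follows. ∎
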